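# Learning When to Automate under Selection: The Value of Redundant Human Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a service system in which a chatbot tries each task first and passes its failures to a queue served by humans. Montanari, Scarsini and Perchet proved regret $\widetilde O(K\sqrt T)$ for $T$ tasks of $K$ types. They assume a linear chatbot response and geometric service times that are independent of the chatbot's outcome. We allow any joint law, with light-tailed service times, for the chatbot budget and the human time that a task needs. The chatbot then selects the human's work, and the work it saves is not observed. We prove that the minimax regret is $\widetilde\Theta(K^{1/3}T^{2/3})$ if humans work only on unresolved tasks. It falls to $\widetilde\Theta(K^{2/5}T^{3/5})$ if they may also *audit*, that is, redo tasks that the chatbot has already resolved correctly. We determine the rate for every audit allowance and show that, on the Hölder scale, audits improve the exponent exactly when selection is rougher than Lipschitz. Our policy, `Audit-DPP`, keeps the exponent $3/5$ for chatbot cascades, several heterogeneous agents and arbitrary task features, without a slack assumption.

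## 1 Introduction

A platform pays for automation in order to save human time. To decide how much to pay, it must learn how much time a larger chatbot budget would save.

Montanari, Scarsini and Perchet [1] formulate this as a problem of online learning and queue control. In their model, a task that the chatbot resolves would have taken the human as long, on average, as a task of the same type that it fails. The saving is therefore a success probability times a mean service time, and normal operation reveals both factors. They leave open the extension to general response functions, non-memoryless service and multiple agents.

We treat these three extensions together and also drop the independence assumption. Dropping independence changes the optimal regret. It also changes the optimal way to use the staff, because a rate-optimal platform must deliberately give them redundant work.

### 1.1 Motivation

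Suppose a support bot resolves the routine billing questions. The billing tickets that reach an operator are then unusually long, and raising the bot's budget changes their composition again. The effect need not be monotone, since tasks that look equally hard to people can differ sharply for a language model [5].

The benefit of raising the budget from $c$ to $c'$ is the human time needed by the tasks that $c'$ resolves and $c$ does not. Normal operation never isolates these times. Under $c$ the tasks are mixed with all other failures, and under $c'$ no human sees them.

An audit reveals both the budget and the human time that one task needs. It also occupies an overloaded server and resolves nothing. We ask whether this price is worth paying, and how often.

### 1.2 Contributions

The first contribution is the minimax regret for one chatbot and one agent (Theorem 3 and Proposition 2). Up to logarithms, it is $K(T/K)^e$ with the following exponents $e$.

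| Dependence of human time on chatbot difficulty | Without audits | With audits |
|---|---|---|
| Arbitrary | $2/3$ | $3/5$ |
| Hölder of order $\beta\in[0,1]$ | $(\beta+2)/(2\beta+3)$ | $3/5$ |
| None, as in [1] | at most $1/2$ | at most $1/2$ |

Every row allows arbitrary response curves and general light-tailed service times. In the first row we also find the rate for every number of audits. The lower bounds hold even when the response curve is linear and known and the marginal service law is geometric and known. They are therefore caused by selection alone.

The second contribution is the `Audit-DPP` policy (Theorem 2). For arbitrary task features and any finite class $\Pi$ of automation rules, its excess cost is $\widetilde O(T^{3/5}(\log|\Pi|)^{2/5})$. No model of the response is required. The exponent does not depend on the number of chatbot stages or agents.

The third contribution is the estimator behind this bound. If a fraction $q$ of the observations are audits, importance weighting has second moment of order $1/q$. We estimate losses by ridge regression on the ordinary observations and use audits only to cancel the ridge bias. This reduces the second moment to $\widetilde O(1/\sqrt q)$.

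### 1.3 Related Work

**Human-AI service systems.** The closest work is [1], whose architecture and objective we keep. We add two features to its information structure: a successful chatbot reports the budget it needed, and audits are possible. Lykouris and Weng [2] and Saketos et al. [3] study deferral to congested experts whose reviews reveal whether the AI was right. Here correctness is always observed, and audits measure only the work saved. Belloni, Chen and Wei [4] study online learning of LLM cascades.

**Queueing control and DPP.** Our prices follow the Drift-Plus-Penalty (DPP) method [6]. Combining prices with an adversarial bandit algorithm follows [7]. Keeping one prioritized task to obtain timely feedback is an idea of [2].

**Online learning and bandits.** Pricing with binary feedback [14] and prediction with paid labels [11] each have exponent $2/3$. Our problem offers analogues of both kinds of feedback, and their combination has a smaller exponent. Jin et al. [15] study a related tradeoff, between value samples and pricing queries, for the sample complexity of revenue maximization.

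The estimator builds on exponential weights [8], linear and kernel bandits [9, 10], and doubly robust correction [12]. The dyadic features are those of the binary-tree mechanism [13]. Hiding a bump in a flat objective is classical [14]. The audit-free policies adapt local linear bandits [16] and learning with one-sided feedback [17, 18].

## 2 The Model

The horizon $T$ is known. In slot $t$ a task $\omega_t=(X_t,U_t,L_t)$ arrives, drawn independently from an unknown law $P$. Only the feature $X_t\in\mathcal X$ is observed on arrival. We speak of *$K$ types* when $\mathcal X=[K]$ and $K\le T$.

**Chatbot success.** There are $d$ automated stages, and $U_t\in(0,\infty]^d$ lists the budgets they need for the task. The decision maker chooses $c\in[0,1]^d$, and the stages run in order until one succeeds. If stage $i$ runs, it costs $c_i$ and succeeds exactly when $U_{t,i}\le c_i$. A success reveals $U_{t,i}$, as a token meter would. A failure reveals only that $U_{t,i}>c_i$.

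**Human service mechanism.** There are $J$ agents, and agent $j$ needs $L_{t,j}\in\{1,2,\dots\}$ slots for task $t$. The task is available to agents from slot $t+1$. In each slot an agent works on at most one task and observes whether the required time has been reached. Preemption is allowed.

A task is *open* until it is resolved or the decision maker writes it off. Only one agent may work on a given task during its open period.

**Audits.** A task is *audited* if effort is spent on it after it is closed. This effort can be a run, in the arrival slot, of a stage that was not reached, or work by any agent. It uses the usual resources and gives the usual observations, but resolves nothing.

The model of [1] has $K$ types and $d=J=1$. Given $X=k$, it has $\mathbb P(U\le c)=p_kc$ on $[0,1]$, and $L$ is geometric and independent of $U$.

### 2.1 Cost Objective and Regret

A task is *unfinished* if it is written off or is still open after slot $T$. For a known penalty $r:\mathcal X\to[0,\bar r]$ with $\bar r>0$, define
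$$
C_T=\text{total chatbot cost}+\sum_{t\text{ unfinished}}r(X_t),
\qquad
R_T=\mathbb E[C_T]-C_T^*.
$$
Here $C_T^*$ is the infimum of the expected cost over all dynamic policies that know $P$.

To compare with $C_T^*$, we assume that for a known $\mu\in(0,1)$,
$$
\mathbb P(L_{t,j}>\ell)\le(1-\mu)^\ell\qquad\text{for all }j\text{ and all integers }\ell\ge0. \tag{1}
$$

### 2.2 Lower Bound via Static Optimization Problem

An *action* $a=(c,j,\tau)$ specifies the budgets, an agent and a patience. If the chatbot fails, agent $j$ works for at most $\tau$ slots, after which the task is written off. Let $F_i=\prod_{i'\le i}\mathbf 1\{U_{i'}>c_{i'}\}$. The cost and the workloads of the action are
$$
f(a,\omega)=\sum_{i=1}^dc_iF_{i-1}+r(X)F_d\mathbf 1\{L_j>\tau\},
\qquad
w_{j'}(a,\omega)=\mathbf 1\{j'=j\}F_d\min(L_j,\tau).
$$

**Lemma 1.** Fix a policy and a slot $t$. There is a random action $a_t$, conditionally independent of $(U_t,L_t)$ given $X_t$, that describes the treatment of task $t$ while it is open. In particular, apart from audits, the task costs $f(a_t,\omega_t)$ and takes $w_j(a_t,\omega_t)$ slots from agent $j$.

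Fix an integer $H\ge1$. Let $\mathcal C=\{0,1/T,\dots,1\}$ and $\mathcal A=\mathcal C^d\times[J]\times\{0,\dots,H\}$. A *rule* is a measurable map $\pi:\mathcal X\to\mathcal A$. Let $\Pi$ be a finite class of at least two rules, one of which always has patience zero. Define
$$
\mathrm{OPT}(\Pi)=\min_\xi\Big\{\mathbb E_{\pi\sim\xi,\,\omega}f(\pi(X),\omega)\ :\ \mathbb E_{\pi\sim\xi,\,\omega}w_j(\pi(X),\omega)\le1\ \ \forall j\Big\},
$$
where $\xi$ ranges over distributions on $\Pi$. For $K$ types, let $\Pi_K=\mathcal A^K$ be the class of all rules.

**Theorem 1.** For $K$ types, under (1) and with $H=\lceil\mu^{-1}\log T\rceil$,
$$
C_T^*\ge T\cdot\mathrm{OPT}(\Pi_K)-d-\bar rJ.
$$

Appendix A proves both statements. Throughout, $d$ is fixed, and $\widetilde O$ hides factors polynomial in $\log T$, $H$, $J$ and $\bar r$. We assume $T\ge2H$, since otherwise the $\widetilde O$ bounds are trivial.

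## 3 `Audit-DPP` Policy

**Blocks and probes.** Divide time into $N=\lfloor T/B\rfloor$ blocks of length $B=2H$. Tasks after the last block get zero budgets and are written off.

At the start of block $b$, a learner chooses distributions $p_b(\cdot\mid x)$ on $\mathcal A$. Each task of the block independently draws its action from $p_b(\cdot\mid X_t)$. The first task of the block is its *probe*. We write $\omega_b$, $X_b$ and $a_b$ for the probe, its feature and its action.

With probability $q$, independently of everything else, the probe is audited instead of receiving $a_b$. Let $I_b$ indicate this event. All stages then run with budget $1$, the task is written off if they all fail, and each agent $j$ works on it for $\min(L_j,H)$ slots.

An agent never idles while work is assigned to it. When free, it takes the probe first, and it keeps a task until completion or the end of the allotted time. Each assignment lasts at most $H$ slots, so all work on a probe ends within its block.

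**Drift-Plus-Penalty principle.** With $V=H\sqrt N/\bar r$ and $Z_{1,j}=0$, define virtual queues and capped prices by
$$
Z_{b+1,j}=\big(Z_{b,j}+w_j(a_b,\omega_b)-1\big)^+,
\qquad
\nu_{b,j}=\min\{Z_{b,j}/V,\ \bar r\}.
$$
With $\Lambda=d+\bar r+\bar rH$, the learner's loss is
$$
\ell_b(a)=\frac1\Lambda\Big(f(a,\omega_b)+\sum_j\nu_{b,j}w_j(a,\omega_b)\Big)\in[0,1].
$$
An ordinary probe reveals $f$ and $w$ at $a_b$. An audited probe reveals them at every action.

**Estimation of the loss.** The loss is discontinuous in the budgets, but it has a linear representation of small norm. Let $D=1+\lceil\log_2(T+1)\rceil$ and $\gamma=\sqrt J\,D^{d+1}$.

**Lemma 2 (Dyadic features).** There are explicit unit vectors $\phi(a)$, $a\in\mathcal A$, such that every possible loss has the form $\ell_b(a)=\phi(a)^\top\psi_b$ with $\|\psi_b\|\le\gamma$.

Appendix B gives the construction. Write $p_b(a)=p_b(a\mid X_b)$, set $\alpha=\sqrt q/\gamma$, and define
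$$
\Sigma_b=\sum_ap_b(a)\phi(a)\phi(a)^\top,
\qquad
k_b(a,a')=\phi(a)^\top(\Sigma_b+\alpha\,\mathrm{Id})^{-1}\phi(a').
$$
Our estimator is
$$
\widehat\ell_b(a)=k_b(a,a_b)\ell_b(a_b)+\frac{I_b}{q}\Big[\ell_b(a)-\sum_{a'}p_b(a')k_b(a,a')\ell_b(a')\Big]. \tag{2}
$$
The first term is a ridge estimate. The bracket cancels its bias and can be computed whenever $I_b=1$.

**Choice of the rule.** Start with the uniform distribution $\xi_1$ on $\Pi$, and set
$$
p_b(a\mid x)=\xi_b\{\pi:\pi(x)=a\},
\qquad
\xi_{b+1}(\pi)\propto\xi_b(\pi)e^{-\eta\widehat\ell_b(\pi(X_b))},
$$
where
$$
\eta=\min\Big\{\frac q{2\gamma},\ \Big(\frac{\sqrt q\log|\Pi|}{\gamma N}\Big)^{1/2}\Big\}.
$$
For $\Pi_K$ the weights factor over types, so the policy runs in polynomial time for fixed $d$.

## 4 Regret Bound

We first separate learning, auditing and congestion.

**Lemma 3 (Regret decomposition).** Let $q\in[0,1]$, and let any learner choose $p_b$ from the observations of earlier probes. Then
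$$
\mathbb E[C_T]-T\cdot\mathrm{OPT}(\Pi)\le R_1+R_2+R_3,
$$
where

- $R_1=B\Lambda\max_{\pi\in\Pi}\mathbb E\sum_{b=1}^N\big[\ell_b(a_b)-\ell_b(\pi(X_b))\big]$,
- $R_2=qN(d+\bar r+\bar rJH)$,
- $R_3=6\bar rJBH\sqrt N$.

**Control of the learning term.** The next bound uses only that losses lie in $[0,1]$ and have the representation of Lemma 2. It does not need the losses to be identically distributed.

**Proposition 1.** For $q\in(0,1]$ and every $\pi\in\Pi$, the learner of Section 3 satisfies
$$
\mathbb E\sum_{b=1}^N\big[\ell_b(a_b)-\ell_b(\pi(X_b))\big]
\le2\sqrt{\frac{\gamma N\log|\Pi|}{\sqrt q}}+\frac{2\gamma\log|\Pi|}{q}.
$$

**Final regret bound.**

**Theorem 2.** For every law $P$ and every $q\in(0,1]$, `Audit-DPP` audits at most $qT$ tasks in expectation and satisfies
$$
\mathbb E[C_T]-T\cdot\mathrm{OPT}(\Pi)
=\widetilde O\Big(qT+q^{-1/4}\sqrt{T\log|\Pi|}+q^{-1}\log|\Pi|\Big). \tag{3}
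$$
For $q=\min\{1,(\log|\Pi|/T)^{2/5}\}$, the excess cost is $\widetilde O\big(T^{3/5}(\log|\Pi|)^{2/5}\big)$.

In particular, for $K$ types under (1), taking $\Pi=\Pi_K$ and $H=\lceil\mu^{-1}\log T\rceil$ gives
$$
R_T=\widetilde O\big(K^{2/5}T^{3/5}\big).
$$

The proofs are in Appendix C. They need neither spare capacity nor a lower bound on the penalties.

The policy is also mean-rate stable whenever leaving tasks is strictly unprofitable. Precisely, suppose that for some $\zeta\in(0,\min_k r(k)]$, an informed policy is within $o(T)$ of optimal for the penalties $r-\zeta$ and leaves $o(T)$ tasks unfinished in expectation. The optimal costs for $r$ and $r-\zeta$ then differ by $o(T)$. Evaluating our policy under both penalties gives $\zeta\,\mathbb E[\#\text{unfinished}]\le R_T+o(T)$.

## 5 Minimax Regret and the Value of Audits

In this section $d=J=1$, there are $K$ types, and $\rho=T/K$. We assume (1) and take $H=\lceil\mu^{-1}\log T\rceil$.

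For $\beta\in[0,1]$, let $\mathcal P_\beta$ be the set of instances $(P,r)$ for which some version of the conditional law satisfies
$$
d_{\mathrm{TV}}\big(\mathcal L(L\mid X=k,U=u),\ \mathcal L(L\mid X=k,U=u')\big)\le|u-u'|^\beta
$$
for all $k$ and all distinct $u,u'\in(0,1]$. For $\beta=0$ this imposes no restriction.

**Proposition 2 (Policies without audits).**

1. For each $\beta\in[0,1]$, a policy without audits has regret $\widetilde O\big(K\rho^{(\beta+2)/(2\beta+3)}\big)$ on $\mathcal P_\beta$.
2. A policy without audits has regret $\widetilde O(\sqrt{KT})$ whenever $U$ and $L$ are independent given $X$.

The second part shows that, with metering, the $\sqrt T$ rate of [1] survives arbitrary response curves and non-memoryless service.

Let $\mathfrak R_\beta(n)$ be the minimax regret on $\mathcal P_\beta$ among policies that audit at most $n$ tasks in expectation on every instance of the class. The case $n=T$ is unrestricted.

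**Theorem 3.** Fix $\mu\le1/3$ and $\bar r\ge2$. There is an absolute constant $\rho_0$ such that, for all $T\ge\rho_0K$, $\beta\in[0,1]$ and $n\in[0,T]$,
$$
\begin{aligned}
\text{(i)}\quad&\mathfrak R_\beta(T)=\widetilde\Theta\big(K^{2/5}T^{3/5}\big),\\
\text{(ii)}\quad&\mathfrak R_\beta(0)=\widetilde\Theta\big(K(T/K)^{(\beta+2)/(2\beta+3)}\big),\\
\text{(iii)}\quad&\mathfrak R_0(n)=\widetilde\Theta\Big(K^{2/5}T^{3/5}+\min\big\{K^{1/3}T^{2/3},\ K^{1/2}T^{3/4}n^{-1/4}\big\}\Big).
\end{aligned}
$$
The lower bounds hold with absolute constants and no logarithmic loss.

For fixed $K$, part (iii) has three regimes. Up to $T^{1/3}$ audits do not improve the exponent. Between $T^{1/3}$ and $T^{3/5}$ audits, regret falls as $n^{-1/4}$. Further audits bring no improvement.

The same construction shows what is lost by relying on the model of [1].

**Corollary 1.** Let $K=1$ and $r=2$.

1. There is an instance with response $\mathbb P(U\le c)=c$ and marginally geometric service on which every on/off policy has linear regret. This includes `UCB-DPP` of [1].
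2. Suppose a policy has regret $\widetilde O(\sqrt T)$ on the instance of [1] with $p_1=1$ and service rate $1/2$. Then its worst-case regret on $\mathcal P_0$ is $\widetilde\Omega(T^{5/8})$.

Since $5/8>3/5$, no policy has both the guarantee of [1] and the minimax guarantee under selection. Appendix D contains the proofs for this section.

## 6 Conclusion, Limitations and Open Directions

When automation changes the composition of the human workload, the platform has to learn the duration of work that nobody performs. Occasional redundant work lowers the optimal regret exponent from $2/3$ to $3/5$. In the minimax sense, audits make arbitrary selection as easy as Lipschitz selection.

As in [1], tasks are i.i.d., the horizon is known, and waiting before the horizon is free. The policies use metered chatbot successes, and the first policy of Proposition 2 knows $\beta$. We have not optimized constants, logarithms or the dependence on $H$ and $J$, and we report no experiments. Two natural next questions are an oracle-efficient implementation for large rule classes and the corresponding rates under holding costs.

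## References

1. G. Montanari, M. Scarsini, V. Perchet. Learning when to automate: queue control in human-AI service systems. arXiv:2607.06017, 2026.
2. T. Lykouris, W. Weng. Learning to defer in congested systems: the AI-human interplay. arXiv:2402.12237, 2024.
3. V. Saketos, W. Réveillard, A. Proutière, S. Dalleiger, M. Xiao. To defer or not to defer? Online learning with LLMs and congested experts. arXiv:2610.15128, 2026.
4. A. Belloni, Y. Chen, Y. Wei. Online Pandora's box for contextual LLM cascading. arXiv:2606.07392, 2026.
5. F. Dell'Acqua et al. Navigating the jagged technological frontier. Harvard Business School working paper, 2023.
6. M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
7. N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. FOCS, 2019.
8. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
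9. V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS, 2007.
10. N. Chatterji, A. Pacchiano, P. Bartlett. Online learning with kernel losses. ICML, 2019.
11. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
12. M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. ICML, 2011.
13. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
14. R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS, 2003.
15. Y. Jin, W. Tang, Y. Wang, M. Zhang. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982, 2026.
16. Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to Hölder space. AISTATS, 2021.
17. T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NIPS, 2014.
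18. N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
19. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.

## A Lower Bound via Static Optimization Problem

### A.1 Proof of Lemma 1

Fix the policy's random seed, the feature $X_t$ and all other tasks. Run the policy with every coordinate of $U_t$ and $L_t$ replaced by $\infty$. In this run, let $c$ be the budgets of task $t$. Let $j$ be the agent who works on it while it is open, with $j=1$ if there is none, and let $\tau$ be the number of slots of this work. Then $a_t=(c,j,\tau)$ is conditionally independent of $(U_t,L_t)$ given $X_t$.

The actual run produces the same observations until task $t$ is closed. It therefore uses budgets $c$. If all stages fail, agent $j$ supplies $\min(L_{t,j},\tau)$ slots while the task is open, and the task is unfinished exactly when $L_{t,j}>\tau$. ∎

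### A.2 Proof of Theorem 1

For any policy, Lemma 1 gives $C_T\ge\sum_tf(a_t,\omega_t)$ and $\sum_tw_j(a_t,\omega_t)\le T$.

Round each budget up to $\mathcal C$ and replace $\tau$ by $\min(\tau,H)$. No $F_i$ and no workload increases. The cost $f$ increases by at most $d/T+\bar r\mathbf 1\{\max_jL_{t,j}>H\}$. By (1), this has mean at most $(d+\bar rJ)/T$.

For each type $k$, average over $t$ the conditional law of the rounded action given $X_t=k$. The product of these $K$ laws is a distribution on $\Pi_K$. By conditional independence, it is feasible and has cost at most $(\mathbb E[C_T]+d+\bar rJ)/T$. ∎

## B `Audit-DPP` Policy

### B.1 Proof of Lemma 2

Embed an ordered set of at most $T+1$ points in $\{0,\dots,2^{D-1}-1\}$. Use one coordinate for each dyadic interval. Let $\varphi(x)$ equal $D^{-1/2}$ on the $D$ intervals that contain $x$, and zero elsewhere. Then $\|\varphi(x)\|=1$.

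A prefix or suffix is a disjoint union of at most $D$ dyadic intervals. Putting weight $\sqrt D$ on these intervals writes its indicator as $\varphi(x)^\top\psi$ with $\|\psi\|\le D$. Every monotone $[0,1]$-valued function is a convex combination of such indicators, including the empty and the full one. It therefore has a representation of norm at most $D$.

With $e_j$ the standard basis of $\mathbb R^J$, define
$$
\phi(c,j,\tau)=\varphi(c_1)\otimes\cdots\otimes\varphi(c_d)\otimes\varphi(\tau)\otimes e_j.
$$
For fixed $j$, the function $\Lambda\ell_b$ is a nonnegative combination, of total weight at most $\Lambda$, of
$$
c_iF_{i-1}\ \ (i\in[d]),\qquad F_d\mathbf 1\{L_j>\tau\},\qquad F_d\min(L_j,\tau)/H.
$$
Each of these is a product of $d+1$ monotone $[0,1]$-valued functions, one for each of $c_1,\dots,c_d,\tau$. Taking tensor products represents $\ell_b(\cdot,j,\cdot)$ with norm at most $D^{d+1}$. The $J$ components are orthogonal, so $\|\psi_b\|\le\gamma$. ∎

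## C Regret Bound

### C.1 Proof of Lemma 3

Write $f_t=f(a_t,\omega_t)$ and $w_{t,j}=w_j(a_t,\omega_t)$, using the drawn action even for an audited probe. Write $f_b$ and $w_{b,j}$ for these quantities at the probe of block $b$. Let $A=\sum_bI_b$, and let $W_j$ be the assigned work that agent $j$ has not done by the end of slot $NB$.

An unaudited task whose assigned work is done costs exactly $f_t$. Any other unaudited task in a block costs at most $f_t+\bar r$ and contributes at least one unit to some $W_j$. Hence
$$
C_T\le\sum_{t\le NB}f_t+(d+\bar r)A+\bar r\sum_jW_j+\bar rB. \tag{4}
$$

**Control of the physical backlog.** Let $y_t$ be the work assigned to agent $j$ on task $t$. We have $y_t\le H$, and $y_t=w_{t,j}$ unless the task is audited. Since the agent does not idle, Lindley's recursion gives
$$
W_j=1+\max_{s\le NB}\sum_{t=s}^{NB}(y_t-1).
$$
Given the earlier blocks, the pairs $(a_t,\omega_t)$ in a block are i.i.d. Therefore
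$$
M_m=\sum_{b\le m}\ \sum_{t\in\text{block }b}(w_{t,j}-w_{b,j})
$$
is a martingale with increments bounded by $BH$. Also, $Z_{N+1,j}=\max_{0\le m\le N}\sum_{b>m}(w_{b,j}-1)$.

Split the sum defining $W_j$ into one partial block and complete blocks. This gives
$$
W_j\le1+BH+HA+BZ_{N+1,j}+\max_{0\le m\le N}(M_N-M_m).
$$
By $\mathbb EM_N=0$ and Doob's $L^2$ inequality,
$$
\mathbb EW_j\le1+BH+HqN+B\,\mathbb EZ_{N+1,j}+2BH\sqrt N. \tag{5}
$$

**Control of the drift term.** Let $\Phi(z)=\int_0^{z^+}\min(y/V,\bar r)\,dy$. Its derivative is $1/V$-Lipschitz, $\Phi(z^+)=\Phi(z)$, and $\Phi'(Z_{b,j})=\nu_{b,j}$. Thus
$$
\Phi(Z_{b+1,j})-\Phi(Z_{b,j})\le\nu_{b,j}(w_{b,j}-1)+\frac{H^2}{2V}.
$$
Sum over $b$ and use $\Phi(z)\ge\bar rz-V\bar r^2/2$. With our choice of $V$,
$$
\bar rZ_{N+1,j}\le\sum_b\nu_{b,j}(w_{b,j}-1)+\bar rH\sqrt N. \tag{6}
$$

**Comparison with the static benchmark.** We have $\mathbb E\sum_{t\le NB}f_t=B\,\mathbb E\sum_bf_b$. Combining (4)–(6) therefore yields
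$$
\mathbb E[C_T]\le B\,\mathbb E\sum_b\Big[\Lambda\ell_b(a_b)-\sum_j\nu_{b,j}\Big]+R_2+R_3.
$$
Let $\xi^*$ attain $\mathrm{OPT}(\Pi)$. The prices $\nu_b$ are nonnegative and independent of $\omega_b$, so feasibility gives
$$
\sum_\pi\xi^*(\pi)\,\mathbb E\Big[\Lambda\ell_b(\pi(X_b))-\sum_j\nu_{b,j}\Big]\le\mathrm{OPT}(\Pi).
$$
Hence $\mathbb E[C_T]\le NB\cdot\mathrm{OPT}(\Pi)+R_1+R_2+R_3$. Finally, $NB\le T$ and $\mathrm{OPT}(\Pi)\ge0$. ∎

### C.2 Proof of Proposition 1

Condition on the earlier blocks and on $\omega_b$, and drop the index $b$ from $p,\Sigma,k,\psi$. Since $a_b\sim p$ and $\mathbb EI_b=q$, the estimator (2) is unbiased. By Lemma 2, its bracket equals
$$
g(a)=\phi(a)^\top\psi-\phi(a)^\top(\Sigma+\alpha\,\mathrm{Id})^{-1}\Sigma\psi
=\alpha\,\phi(a)^\top(\Sigma+\alpha\,\mathrm{Id})^{-1}\psi.
$$

**Second moment.** The eigenvalues $\sigma_i$ of $\Sigma$ are nonnegative and sum to one. Using $\sigma/(\sigma+\alpha)^2\le1/(4\alpha)$, we obtain
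$$
\mathbb E\sum_ap(a)k(a,a_b)^2=\sum_i\frac{\sigma_i^2}{(\sigma_i+\alpha)^2}\le\frac1{4\alpha}
$$
and
$$
\sum_ap(a)g(a)^2=\alpha^2\psi^\top\Sigma(\Sigma+\alpha\,\mathrm{Id})^{-2}\psi\le\frac{\alpha\gamma^2}4.
$$
Consequently,
$$
\mathbb E\sum_ap(a)\widehat\ell_b(a)^2\le\frac1{2\alpha}+\frac{\alpha\gamma^2}{2q}=\frac\gamma{\sqrt q}. \tag{7}
$$

**Exponential weights.** We have $|k|\le1/\alpha$ and $|g|\le\gamma$. Thus $|\widehat\ell_b|\le2\gamma/q$ and $\eta|\widehat\ell_b|\le1$.

Apply $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, to the successive ratios of the total weight. For every $\pi$, this gives
$$
\sum_b\Big[\sum_ap_b(a)\widehat\ell_b(a)-\widehat\ell_b(\pi(X_b))\Big]
\le\frac{\log|\Pi|}\eta+\eta\sum_b\sum_ap_b(a)\widehat\ell_b(a)^2.
$$
By unbiasedness and (7), the expected regret is at most $\eta^{-1}\log|\Pi|+\eta N\gamma/\sqrt q$. Substituting $\eta$ proves the claim. ∎

### C.3 Proof of Theorem 2

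The expected number of audits is $qN$. Lemma 3 and Proposition 1 give (3), since $R_3=\widetilde O(\sqrt T)$.

If $\log|\Pi|\le T$, the stated $q$ makes the first two terms of (3) equal to $T^{3/5}(\log|\Pi|)^{2/5}$, and the third is no larger. Otherwise the bound follows from $C_T\le(d+\bar r)T$. For $K$ types, use Theorem 1 and $\log|\Pi_K|=\widetilde O(K)$. ∎

## D Minimax Regret and the Value of Audits

### D.1 Proof of Proposition 2

We use the blocks and prices of Section 3 with $q=0$ and $\Pi=\Pi_K$. By Theorem 1 and Lemma 3, it suffices to bound the learner's regret on the losses $\ell_b$. Actions are pairs $(c,\tau)$, and $C$ denotes a sufficiently large absolute constant.

**Part 1: a local linear representation.** Let $\delta=\rho^{-1/(2\beta+3)}$ and $n_0=\lceil\delta^{-1-2\beta}\rceil$. Give type $k$ the action $(1,0)$ until $n_0$ probes of that type have been seen. These pilot probes yield an empirical version $\widehat S_k$ of $c\mapsto\mathbb P(U>c\mid X=k)$.

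For $c<c'$ in $\mathcal C$, let $s=\mathbb P(c<U\le c'\mid X=k)$ and $\widehat s=\widehat S_k(c)-\widehat S_k(c')$. By Bernstein's inequality and a union bound, with probability at least $1-1/T$ all completed pilots and all such pairs satisfy
$$
|s-\widehat s|\le C\Big(\sqrt{\widehat s\log T/n_0}+\log T/n_0\Big).
$$
Partition $\mathcal C$ into cells according to $(\lfloor c/\delta\rfloor,\lfloor\widehat S_k(c)/\delta\rfloor)$. Both coordinates are monotone, so there are at most $3/\delta$ cells. Within a cell, $\widehat s\le\delta$. Hence $s=O(\delta\log T)$ and $|s-\widehat s|=O(\delta^{1+\beta}\log T)$.

Fix $k$ and $\tau$. Let $\chi_1(L)=\mathbf 1\{L>\tau\}$ and $\chi_2(L)=\min(L,\tau)/H$, and define
$$
Y_i(c)=\mathbb E[\chi_i(L)\mathbf 1\{U>c\}\mid X=k],
\qquad
m_i(u)=\mathbb E[\chi_i(L)\mid X=k,U=u].
$$
The conditional mean of $\Lambda\ell_b(c,\tau)$ for type $k$ is $c+r(k)Y_1(c)+\nu_bHY_2(c)$.

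Let $c'$ be the largest point of a cell and let $c<c'$ lie in that cell. On $(c,c']$ we have $|m_i(u)-m_i(c')|\le\delta^\beta$. Therefore
$$
|Y_i(c)-Y_i(c')-m_i(c')\widehat s|\le\delta^\beta s+|s-\widehat s|\le\epsilon:=C\delta^{1+\beta}\log T.
$$
So on each cell, $Y_i(c)$ is within $\epsilon$ of $\vartheta_i^\top z(c)$, where $z(c)=(1,\widehat S_k(c))$ and $\|\vartheta_i\|\le\sqrt2$.

**Part 1: optimism.** Group the probes after the pilot by type, cell and patience. In a group with $m$ earlier probes, let $\Gamma=\mathrm{Id}+\sum_{l\le m}z_lz_l^\top$. Let $\widehat\vartheta_i$ be the corresponding ridge estimate from the observed responses $\chi_i(L)\mathbf 1\{U>c\}$.

We use [19, Theorem 1] in the following form. Suppose the $z_l$ are predictable and the $\zeta_l$ are conditionally centered and $1/2$-sub-Gaussian. Then, with probability at least $1-\delta'$, for all $m$,
$$
\Big\|\sum_{l\le m}z_l\zeta_l\Big\|_{\Gamma^{-1}}^2\le\tfrac12\log\big(\sqrt{\det\Gamma}/\delta'\big).
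$$
Approximation errors $|\epsilon_l|\le\epsilon$ satisfy $\|\sum_lz_l\epsilon_l\|_{\Gamma^{-1}}\le\epsilon\sqrt m$. Take a union bound over the groups, indexing cells by their largest points. Outside an event of total probability $2/T$, we always have
$$
|\widehat\vartheta_i^\top z(c)-Y_i(c)|\le\mathrm{rad}(c):=\big(C\sqrt{\log T}+\epsilon\sqrt m\big)\|z(c)\|_{\Gamma^{-1}}+\epsilon.
$$
For each type, choose the action that minimizes the mean loss with $Y_i$ replaced by $\widehat\vartheta_i^\top z-\mathrm{rad}$. Its conditional regret in $\ell_b$ is at most $2\,\mathrm{rad}$.

Since $x\le2\log(1+x)$ on $[0,2]$, the successive values of $\|z\|_{\Gamma^{-1}}^2$ in a group sum to at most twice the final $\log\det\Gamma$, which is $O(\log T)$. A group with $m$ probes thus contributes $\widetilde O(\sqrt m+\epsilon m)$. There are at most $3K(H+1)/\delta$ groups. By Cauchy–Schwarz, the regret including the pilot is
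$$
\widetilde O\big(Kn_0+\sqrt{KT/\delta}+T\delta^{1+\beta}\big)=\widetilde O\big(K\rho^{(\beta+2)/(2\beta+3)}\big).
$$
The bound on the first term uses $1+2\beta\le\beta+2$.

**Part 2.** Let
$$
G_b(k,\tau)=r(k)\mathbb P(L>\tau\mid X=k)+\nu_b\mathbb E[\min(L,\tau)\mid X=k].
$$
Let $m$ count the earlier probes of type $k$ and patience $\tau$ on which the chatbot failed. By independence, their service times are i.i.d. from the law of $L$ given $X=k$. Hoeffding's inequality gives lower confidence bounds $\underline G_b\in[0,\bar r+\bar rH]$ such that, with probability at least $1-1/T$, for all $b,k,\tau$,
$$
0\le G_b-\underline G_b\le C\Lambda\sqrt{\log T/(1+m)}.
$$
Define $\ell_b'(c,\tau)=\big(c+\mathbf 1\{U_b>c\}\underline G_b(X_b,\tau)\big)/\Lambda\in[0,1]$. Averaging $\ell_b-\ell_b'$ over $L_b$ gives $\mathbf 1\{U_b>c\}(G_b-\underline G_b)/\Lambda$. On the confidence event this is nonnegative at every action, and its sum along the played actions is $\widetilde O(\sqrt{KT})$. It therefore suffices to bound the regret for $\ell_b'$.

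Metering reveals $\ell_b'(c,\tau)$ for all $c\le c_b$ and all $\tau$. Let $P_b(c)$ be the probability under $p_b$ of a budget at least $c$. Run exponential weights on $\Pi_K$ with the nonnegative estimates
$$
\frac{\ell_b'(c,\tau)\mathbf 1\{c\le c_b\}}{P_b(c)+1/T}.
$$
Comparison with an integral gives
$$
\sum_{c,\tau}\frac{p_b(c,\tau)}{P_b(c)+1/T}\le\int_0^1\frac{dx}{x+1/T}=\log(T+1).
$$
The mean of each estimate is at most the true loss. Averaged under $p_b$, the bias is at most $T^{-1}\log(T+1)$ and the second moment is at most $\log(T+1)$. The argument of C.2, which needs no range condition for nonnegative estimates, bounds the regret by
$$
\eta^{-1}\log|\Pi_K|+(\eta+1/T)N\log(T+1).
$$
This is $\widetilde O(\sqrt{KT})$ for $\eta=\sqrt{K/T}$. ∎

### D.2 Proof of Theorem 3

**Upper bounds.** Theorem 2 gives (i), and Proposition 2 gives (ii). For (iii) with $n\le K\rho^{1/3}$, use Proposition 2 with $\beta=0$. For larger $n$, use (3) with $q=\min\{n,K\rho^{3/5}\}/T$. Then $q\ge\rho^{-2/3}$, so $K/q\le q^{-1/4}\sqrt{KT}$ and the third term of (3) is absorbed.

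**Hard instances.** Let the types be uniform, let $r\equiv2$, and let $U$ be uniform on $(0,1)$ for every type.

Fix an integer $M\ge8$ and set $h=1/(16M)$. Partition $[1/2,3/4)$ into intervals $E_1,\dots,E_M$ of length $4h$. Let $v_i$ vanish outside $E_i$ and interpolate linearly the values $0,1,0,-1,0$ at five equally spaced points spanning $E_i$. Set $v_0=0$.

For $i\ge1$, the primitive $\Psi_i(c)=\int_0^cv_i$ lies in $[0,h]$, vanishes outside $E_i$, and equals $h$ at the midpoint of $E_i$. Set $\Psi_0=0$.

Fix $0<\varepsilon\le h^\beta/8$ and put $\Delta=\varepsilon h$. For $\theta\in\{0,\dots,M\}^K$, define the law of $L$ given $X=k$ and $U=u$ by
$$
\mathbb P(L=1)=\tfrac12-\varepsilon v_{\theta_k}(u),\qquad
\mathbb P(L=2)=\tfrac14+\varepsilon v_{\theta_k}(u),\qquad
\mathbb P(L=\ell)=2^{-\ell}\quad(\ell\ge3).
$$
This satisfies (1) with $\mu=1/3$. The laws at $u$ and $u'$ are within $\varepsilon\min\{2,|u-u'|/h\}\le|u-u'|^\beta$ in total variation, so the instance belongs to $\mathcal P_\beta$. Moreover,
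$$
\mathbb E[L\mathbf 1\{U>c\}\mid X=k]=2(1-c)-\varepsilon\Psi_{\theta_k}(c). \tag{8}
$$
Checking $\tau=0$, $\tau=1$ and $\tau\ge2$ separately also gives
$$
\mathbb E[(L-\tau)^+\mid X,U]\le3\,\mathbb P(L>\tau\mid X,U). \tag{9}
$$

**Cost of an arbitrary policy.** Define the following counts:

- $Q$ is the number of unfinished tasks.
- $A_k$ is the number of type-$k$ tasks that the chatbot resolves and the human then works on, and $A=\sum_kA_k$.
- $N_{k,i}$ is the number of type-$k$ tasks whose budget lies in $E_i$.

Each task counted by $A$ takes at least one human slot. Lemma 1 and (9) therefore give
$$
\mathbb E\sum_tL_t\mathbf 1\{U_t>c_t\}+\mathbb EA\le T+3\,\mathbb EQ.
$$
The expected penalty $2\,\mathbb EQ$ is at least half of $3\,\mathbb EQ$. Adding the chatbot cost and using (8), the terms linear in $c_t$ cancel:
$$
\mathbb E_\theta[C_T]\ge\frac T2+\frac12\mathbb E_\theta A-\frac\Delta2\sum_{k:\theta_k\ne0}\mathbb E_\theta N_{k,\theta_k}.
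$$

**Cost of an informed policy.** If $\theta_k=0$, use budget $1/2$. Otherwise, let $s$ be the midpoint of $E_{\theta_k}$, and use budget $s$ with probability $1/(2s+\Delta)$ and budget zero otherwise. By (8), the mean human workload is $1$ in both cases. In the second case the mean chatbot cost is $s/(2s+\Delta)\le1/2-\Delta/4$.

Serve all escalated tasks to completion. The workloads are i.i.d. with variance at most $6$. By Lindley's formula and Doob's inequality, $\mathbb EQ\le1+2\sqrt{6T}\le6\sqrt T$. Hence the regret of any policy satisfies
$$
R_T(\theta)+12\sqrt T\ge\frac12\mathbb E_\theta A+\frac\Delta2\sum_{k:\theta_k\ne0}\Big(\frac\rho2-\mathbb E_\theta N_{k,\theta_k}\Big). \tag{10}
$$

**Control of the information.** Enlarge the history so that $L_t$ is revealed as soon as the chatbot fails, or at the first human slot on a task that the chatbot resolved. The policy's observations are functions of this history.

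Fix $k$ and the other coordinates of $\theta$. Let $\mathbb P_i$ be the law of the history, including the seed, when $\theta_k=i$.

Move a mass $x$, with $|x|\le1/8$, from $1$ to $2$ in the geometric law. Bounding KL by $\chi^2$, the divergence of the geometric law from the result is at most
$$
\frac{x^2}{1/2-x}+\frac{x^2}{1/4+x}\le11x^2.
$$
The law of $(X,U)$ does not depend on $i$. Only two kinds of type-$k$ observations therefore contribute to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$.

- An audit of a resolved task with $U=u$ has $x=\varepsilon v_i(u)$. It contributes at most $11\varepsilon^2\mathbf 1\{u\in E_i\}$.
- A budget $c<1$ fails with probability $1-c$, and then $x=-\varepsilon\Psi_i(c)/(1-c)$. Its expected contribution is at most $44\Delta^2\mathbf 1\{c\in E_i\}$.

The intervals are disjoint, so the chain rule gives
$$
\frac1M\sum_{i=1}^M\mathrm{KL}(\mathbb P_0\|\mathbb P_i)
\le\frac{11\varepsilon^2\mathbb E_0A_k+44\Delta^2\rho}M
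\le27^2\Delta^2\Big(\frac{\mathbb E_0A_k}h+\rho h\Big). \tag{11}
$$

The number $T_k$ of type-$k$ arrivals satisfies $N_{k,i}\le T_k$ and $\mathbb ET_k^2\le2\rho^2$. Apply Pinsker's inequality conditionally on the type sequence, whose law does not depend on $i$, and then Cauchy–Schwarz. We obtain
$$
\mathbb E_iN_{k,i}\le\mathbb E_0N_{k,i}+\rho\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_i)}. \tag{12}
$$
Also, $\sum_i\mathbb E_0N_{k,i}\le\rho$.

**Averaging over instances.** Draw the $\theta_k$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $[M]$. Under this prior, let
$$
\bar a=\frac1K\sum_k\mathbb E[A_k\mid\theta_k=0],
\qquad\text{so that}\qquad
\mathbb EA\ge K\bar a/2.
$$
Set $\Delta=\kappa/\sqrt{\rho h}$ with $\kappa=10^{-3}$. Average (10), and use (11), (12), Jensen's inequality and $1/M\le1/8$. This gives
$$
\max_\theta R_T(\theta)+12\sqrt T\ge\frac{K\bar a}4+\frac{\Delta T}4\Big(\frac38-27\kappa\sqrt{1+\frac{\bar a}{\rho h^2}}\Big). \tag{13}
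$$

**Choice of the scale.** In each case below we choose $h_0\le\rho^{-1/5}$ and take $M=\lceil1/(16h_0)\rceil$. For large $\rho_0$, we have $M\ge8$ and $h\in[h_0/2,h_0]$. The requirement $\varepsilon\le h^\beta/8$ holds whenever $h_0\ge\rho^{-1/(2\beta+3)}$, because then
$$
\varepsilon h^{-\beta}=\kappa\rho^{-1/2}h^{-(2\beta+3)/2}\le6\kappa.
$$

*(i)* Take $\beta=1$, which suffices because $\mathcal P_1\subseteq\mathcal P_\beta$, and take $h_0=\rho^{-1/5}$. Use $\sqrt{1+x}\le1+x$ in (13). The terms containing $\bar a$ then sum to
$$
\frac{K\bar a}4\Big(1-\frac{27\kappa\Delta}{h^2}\Big)\ge0,
$$
since $\Delta/h^2=\varepsilon/h\le6\kappa$.

*(ii)* Here $\bar a=0$. Take $h_0=\rho^{-1/(2\beta+3)}$.

*(iii)* If $n>K\rho^{3/5}$, the bound follows from (i). Otherwise take $h_0=\max\{\rho^{-1/3},\sqrt{n/T}\}$. Since $\bar a\le2n/K$, we have $\bar a/(\rho h^2)\le8$.

In every case, the right side of (13) is at least
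$$
\frac{\Delta T}{16}\ge\frac\kappa{16}\sqrt{KT/h_0}\ge\frac\kappa{16}\rho^{1/10}\sqrt T.
$$
For large $\rho_0$ this exceeds $24\sqrt T$. Therefore
$$
\max_\theta R_T(\theta)\ge\frac\kappa{32}\sqrt{KT/h_0}.
$$
Substituting the three values of $h_0$ proves the lower bounds. ∎

### D.3 Proof of Corollary 1

For the first part, fix $h$ and $\varepsilon$ independently of $T$, and take $\theta=1$. The response is linear, and $L$ is marginally geometric because $\int_0^1v_1=0$. A policy with budgets in $\{0,1\}$ has $N_{1,1}=0$. By (10), its regret is at least $\Delta T/4-12\sqrt T$.

For the second part, the instance in question is $\theta=0$, which does not depend on $h$ or $\varepsilon$. Put $n=R_T(0)+12\sqrt T$. By (10), $\bar a=\mathbb E_0A\le2n$. This inequality is the only use of the audit allowance in case (iii) above.

For large $T$ we have $T^{1/3}\le n\le T^{3/5}$. That case therefore gives worst-case regret $\Omega(T^{3/4}n^{-1/4})=\widetilde\Omega(T^{5/8})$. ∎
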